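\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Necessary and Sufficient Condition\\ for Efficient Estimation of Sensitivity Indices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the functions $\psi$ for which $\E(\psi(\E(\varphi(Y)|X)))$ can be estimated efficiently from one i.i.d.\ sample. The input $X\in[0,1]^d$ has an arbitrary unknown law, $\varphi(Y)$ may be a vector, and the regression function is H\"older of order $s$. Put $\gamma=1+d/(2s)$. For a bounded, continuous, nonconstant $\psi$, a uniformly efficient estimator exists if and only if $s>d/4$ and the fourth modulus of smoothness of $\psi$ is $o(t^{\gamma}\log^{\gamma-1/2}(1/t))$. The rate $n^{-1/2}$ is attainable if and only if $s\ge d/4$ and the same bound holds with $O$ in place of $o$. This replaces the assumption $\psi\in C^3$ of Da Veiga and Gamboa by an exact criterion. We apply it to indices with a power-type outer function.
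\end{abstract}

\noindent\textbf{AMS Subject Classification:} 62G05, 62G08, 62G20, 41A27

\section{Introduction}

Global sensitivity analysis measures how much the output $Y$ of a numerical model depends on a group $X$ of $d$ uncertain inputs. Many of its indices are built from a functional of the form $\E(\psi(\E(\varphi(Y)|X)))$, the best known being the index of \citet{Sobol}, for which $\psi$ is a square. Model runs are costly, so one wants to estimate such a functional from a single sample and with the smallest possible variance.

\citet{DG} solved this problem for $d=1$ and $\psi\in C^3$, by the method of \citet{Laurent}. They assume that $(X,Y)$ has a density which is bounded above and below, lies in an ellipsoid, and can be estimated at a rate faster than $n^{-1/6}$. Most of the related literature concerns quadratic $\psi$. It includes kernel estimators \citep{DS,DGKLP}, rank estimators \citep{KR} and cross-fitted one-step estimators \citep{DH}. For quadratic functionals of an $s$-H\"older regression function the critical smoothness is $d/4$ \citep{Robins08,Robins09}, and efficiency above this level does not require a smooth input density \citep{LMNR}. Rough input densities are studied further by \citet{AL} and \citet{DMRW}. For general outer functions, \citet{LDWZ} give rates for sieve plug-in estimators.

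The role of the smoothness of the functional itself is mainly understood in Gaussian models. For functionals that are H\"older smooth on a Hilbert or Banach space, thresholds for efficiency were found by \citet{INK}, \citet{Nem} and \citet{KZ}. The exponent $1+d/(2s)$ below comes from this theory. Those thresholds are sharp in the sense that some functional of lower smoothness cannot be estimated at the rate $n^{-1/2}$, so they do not decide the case of a given $\psi$. For particular nonsmooth functionals, \citet{LNS}, \citet{CL} and \citet{HJM} combine trigonometric or polynomial approximation with moment matching, and \citet{CC} treat general additive functionals of a Gaussian mean in this way. For nonsmooth functionals these papers study rates of convergence rather than efficiency.

In this paper we give a criterion that applies to each $\psi$ separately (Theorem~\ref{main}). Over a H\"older class of order $s$, efficient estimation is possible exactly when $s>d/4$ and the fourth modulus of smoothness of $\psi$ satisfies
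\[
\omega(t)=o\Big(t^{\,1+\frac{d}{2s}}\,\big(\log\tfrac1t\big)^{\frac12+\frac{d}{2s}}\Big)\qquad(t\to0).
\]
We also characterize the pairs $(s,\psi)$ for which the rate $n^{-1/2}$ is attainable, including the boundary $s=d/4$. The positive results hold in every dimension, for vector outputs, and for every input law on the cube. The negative results already hold when the input is known to be uniform.

Section~\ref{sa} introduces the functionals. Section~\ref{model} describes the model and the estimator and states the theorems. Examples are given in Section~\ref{appl} and limitations are discussed in Section~\ref{disc}. The proofs are in the appendix.

\section{Global sensitivity analysis}\label{sa}

Let $X\in[0,1]^d$ be the inputs of interest, and let $Z=\varphi(Y)\in\R^p$ be a feature of the output. Write $P$ for the law of $(X,Z)$, and put $m(x)=\E(Z|X=x)$ and $\eps=Z-m(X)$. For $\psi:\R^p\to\R$ define
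\[
T_\psi(P)=\E\,\psi(m(X)),\qquad \Sigma_\psi=T_\psi(P)-\psi(\E Z).
\]
If $\psi$ is convex, $\Sigma_\psi$ is nonnegative and vanishes when $X$ and $Y$ are independent. For $Z=Y$ and $\psi(u)=u^2$ it is the numerator of the Sobol index. The term $\psi(\E Z)$ is estimated through the sample mean, so we concentrate on $T_\psi$.

\citet{DG} expand $T_\psi$ to second order around a preliminary estimator and bound the remainder with three derivatives of $\psi$. We instead split $\psi$ into dyadic frequency bands and estimate the contribution of each band. A Taylor expansion of fixed order handles the low frequencies. The high frequencies call for an estimator whose order grows like $\log n$, and they determine the criterion.

\section{Model frame and method}\label{model}

We write $|\cdot|$ for the $\ell^1$ norm of a real or complex vector, $\|\cdot\|_2$ for its Euclidean norm, and $\|V\|_{L^r}=(\E|V|^r)^{1/r}$. Fix $s>0$ and $B\ge3$. Let $\cP$ be the set of laws on $[0,1]^d\times\R^p$ satisfying the following two assumptions.
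\begin{itemize}
\item[A1.] There are a version of $m$ on $[0,1]^d$ and polynomials $\pi_x$ of degree less than $s$ such that, for all $x,x'$,
\[
|m(x')-m(x)|\le B|x'-x|^{s\wedge1},\qquad |m(x')-\pi_x(x')|\le B|x'-x|^{s}.
\]
\item[A2.] $\E\big(\exp(|\eps|^2/B^2)\,\big|\,X\big)\le2$ almost surely.
\end{itemize}
For a suitable $B$, A1 holds on any H\"older ball of order $s$, and A2 holds when $\varphi$ is bounded. The normalization $B\ge3$ can be reached by rescaling $Z$. The law of $X$ may be singular or have atoms. We denote by $\cP_0\subset\cP$ the submodel in which $X$ is uniform and $Z$ takes at most two values. Positive constants $c,C$ depend only on $d,p,s,B$ unless stated otherwise, and may change from line to line.

We observe an i.i.d.\ sample $(X_i,Z_i)_{i\le n}$. Throughout, $\psi$ is bounded and continuous on $\R^p$. When $Z$ is bounded, an unbounded $\psi$ can be multiplied by a smooth cutoff without changing $T_\psi$. The minimax risk is
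\[
R_n(\psi)=\inf_{\widehat T}\sup_{P\in\cP}\|\widehat T-T_\psi(P)\|_{L^2}.
\]
For a differentiable function $g$, set
\[
H_i(g)=g(m(X_i))+\nabla g(m(X_i))\cdot\eps_i,\qquad \bar H_n(g)=\frac1n\sum_{i=1}^nH_i(g).
\]
The variable $H_i(\psi)-T_\psi(P)$ is the influence function of $T_\psi$ in the nonparametric model. We call a sequence of estimators $\widehat T_n$ \emph{efficient} if $\psi$ has a bounded continuous gradient and
\begin{equation}\label{eff}
\sup_{P\in\cP}\sqrt n\,\|\widehat T_n-\bar H_n(\psi)\|_{L^2}\longrightarrow0 .
\end{equation}
This implies the two conclusions of the main theorem of \citet{DG}:
\[
\sqrt n\,(\widehat T_n-T_\psi(P))\to\mathcal N(0,V(P))\ \text{ in law},\qquad n\,\E(\widehat T_n-T_\psi(P))^2\to V(P).
\]
The second convergence is uniform on $\cP$, and
\[
V(P)=\Var\psi(m(X))+\E\big[\nabla\psi(m(X))^{\top}\Cov(Z|X)\,\nabla\psi(m(X))\big]
\]
is the multivariate form of their Cram\'er--Rao bound.

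The smoothness of $\psi$ is measured by
\[
\omega(t)=\sup_{a\in\R^p,\ |v|\le t}|\Delta_v^4\psi(a)|,\qquad \Delta_v^4\psi(a)=\sum_{k=0}^4(-1)^k\binom4k\psi(a+kv).
\]
Recall that $\omega(yt)\le(1+y)^4\omega(t)$ for $y>0$ \citep[Chapter~2]{DL}. Put
\[
\lambda=\frac{s}{2s+d},\qquad \gamma=\frac1{2\lambda}=1+\frac d{2s},\qquad \omega_*(t)=t^\gamma\big(\log(e/t)\big)^{\gamma-1/2}\quad(0<t\le1),
\]
\[
L_n=\log(en),\qquad \delta_n=(L_n/n)^\lambda,\qquad t_n=\delta_n/L_n .
\]
Both $\delta_n$ and $t_n$ decrease from the value $1$ at $n=1$, and
\begin{equation}\label{scale}
t_{2n}\ge t_n/2,\qquad \omega_*(t_n)\asymp n^{-1/2}.
\end{equation}

\subsection{Efficient estimation of band-limited functionals}\label{band}

Let $\cB_\Omega$ be the space of bounded continuous functions $\R^p\to\mathbb C$ whose Fourier transform is supported in $[-\Omega,\Omega]^p$. It is a Banach space for the supremum norm. Its elements extend to entire functions and satisfy Bernstein's inequality $\|\partial_kg\|_\infty\le\Omega\|g\|_\infty$ \citep[Chapter~3]{Nik}.

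For a real $g\in\cB_\Omega$, Appendix~\ref{pf1} constructs an estimator $\hat\theta_n(g,\Omega)$ of $T_g$, linear in $g$. It proceeds in rounds. Each round selects, from the inputs alone, a fixed fraction of the remaining observations at which local polynomial weights are well behaved, and estimates the sum of the corresponding $H_i(g)$. This removes the need for any condition on the law of $X$.

When $\Omega$ is well below $1/t_n$, a round uses a second order expansion whose factors come from disjoint subsamples, as in \citet{NR}. For $s=d/4$ a cubic term is added, as in \citet{KP}.

When $\Omega$ is close to $1/t_n$, a round uses the statistic
\begin{equation}\label{prod}
\widehat F(z)=\Big[\prod_l\big(1+w_l(z)\,(Z_l-a)\cdot\nabla\big)g\Big](a).
\end{equation}
Here $a$ is a rough preliminary estimate of $m(X_i)$. The weights $w_l(z)$ are polynomials in a complex variable $z$, which interpolate between a wide local average at $z=0$ and the single observation $i$ at $z=1$. For $|z|\le1/2$, $\widehat F(z)$ is nearly unbiased for $F(z)=g(\sum_lw_l(z)m(X_l))$. By A1, $F$ is of moderate size on a disc of radius larger than one. Hence $F(1)=g(m(X_i))$ can be recovered from about $\log n$ Taylor coefficients at the origin.

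Bias removal for band-limited approximants goes back to \citet{LNS}; see also \citet{ZL}. The telescoping over scales in $w_l(z)$ is in the spirit of multilevel methods \citep{Giles}.

\begin{theorem}\label{tband}
Let $s\ge d/4$. There is $\kappa>\gamma$, depending only on $s$ and $d$, such that for all $n\ge1$, $\Omega\ge1$ and real $g\in\cB_\Omega$,
\[
\sup_{P\in\cP}\|\hat\theta_n(g,\Omega)-\bar H_n(g)\|_{L^2}\le C\|g\|_\infty\Big[(\Omega t_n)^\kappa+\mathbf 1_{\{s=d/4\}}\,\Omega^2n^{-1/2}\Big].
\]
\end{theorem}

\begin{remark}
The estimators of \citet{LNS} and \citet{HJM} resolve the outer function down to the scale $(n\log n)^{-\lambda}$. The scale $t_n$ is smaller by a factor of order $(\log n)^{1-2\lambda}$, and this gain is needed to meet the necessary condition below. The strict inequality $\kappa>\gamma$ lets us add up the bands without loss.
\end{remark}

\subsection{Main theorem}

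Fix a real Schwartz function $K\in\cB_1$ with $\int K=1$, and define the Jackson-type approximations
\[
\psi_j(a)=\psi(a)-\int\Delta^4_{2^{-j}u}\psi(a)\,K(u)\,du\qquad(j\ge0).
\]
The term $\psi(a)$ cancels, so $\psi_j$ is a combination of four convolutions of $\psi$ and belongs to $\cB_{2^j}$. Moreover $\|\psi-\psi_j\|_\infty\le C\omega(2^{-j})$. Put $g_0=\psi_0$ and $g_j=\psi_j-\psi_{j-1}$, and let $J_n$ be the largest integer with $2^{J_n}t_n\le1$. Our estimator is
\[
\widehat T_n=\sum_{j=0}^{J_n}\hat\theta_n(g_j,2^j).
\]
Its risk is governed by
\[
M_n(\psi)=\|\psi\|_\infty+\sup_{t_n\le t\le1}\frac{\omega(t)}{\omega_*(t)} .
\]

\begin{theorem}\label{upper}
\leavevmode
\begin{itemize}
\item[(i)] If $s\ge d/4$, then $\sup_{P\in\cP}\|\widehat T_n-T_\psi(P)\|_{L^2}\le CM_n(\psi)\,n^{-1/2}$ for all $n$.
\item[(ii)] If $s>d/4$ and $\omega(t)=o(\omega_*(t))$ as $t\to0$, then $\widehat T_n$ is efficient.
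\end{itemize}
\end{theorem}

The next theorem shows that none of these conditions can be relaxed, for any $\psi$.

\begin{theorem}\label{lower}
The following statements hold for $\cP$, and also with $\cP_0$ in place of $\cP$.
\begin{itemize}
\item[(i)] If $s\ge d/4$, then $M_n(\psi)\le C\big(\|\psi\|_\infty+\max_{k\le n}\sqrt k\,R_k(\psi)\big)$ for all $n$.
\item[(ii)] Let $s\ge d/4$. If some estimators of $T_\psi$ have bounded second moments and bias $o(n^{-1/2})$, uniformly over the model, then $\omega(t)=o(\omega_*(t))$.
\item[(iii)] Let $\psi$ be nonconstant. If $R_n(\psi)=O(n^{-1/2})$, then $s\ge d/4$. If an efficient estimator exists, then $s>d/4$.
\end{itemize}
\end{theorem}

An efficient estimator satisfies the hypothesis of Theorem~\ref{lower}(ii), and $M_n(\psi)$ is nondecreasing in $n$. Theorems~\ref{upper} and~\ref{lower} therefore give our main result.

\begin{theorem}\label{main}
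Let $d,p\ge1$ and $s>0$, and let $\psi:\R^p\to\R$ be bounded, continuous and nonconstant.
\begin{itemize}
\item[(i)] An efficient estimator of $T_\psi$ exists if and only if $s>d/4$ and $\omega(t)=o(\omega_*(t))$ as $t\to0$.
\item[(ii)] $R_n(\psi)=O(n^{-1/2})$ if and only if $s\ge d/4$ and $\omega(t)=O(\omega_*(t))$ as $t\to0$.
\item[(iii)] If $s\ge d/4$, then, with constants independent of $n$ and $\psi$,
\[
\|\psi\|_\infty+\max_{k\le n}\sqrt k\,R_k(\psi)\ \asymp\ M_n(\psi).
\]
\end{itemize}
\end{theorem}

\begin{remark}
If $s>d/4$, then $\gamma<3$, and every $\psi$ that is H\"older of order $\gamma$ satisfies the condition in (i), the endpoint included. To compare with \citet{DG}, take $d=1$ and a joint density of $(X,Y)$ that is $s$-H\"older and bounded below on a rectangle. Then A1 holds with the same $s$. Their preliminary rate for this bivariate density requires $s>1/2$, and they assume $\psi\in C^3$. By Theorem~\ref{main}, $s>1/4$ is enough when $\psi\in C^3$, and a Lipschitz gradient is enough when $s\ge1/2$.
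\end{remark}

\section{Application to the estimation of sensitivity indices}\label{appl}

\subsection{Entropy-type indices}

Let $Y$ take values in $\{1,\dots,p\}$, let $Z$ be the vector of indicators of these values, and let $r>1$. The decrease of the Tsallis entropy of $Y$ when $X$ is revealed is proportional to
\[
\Sigma_\psi=\sum_{k=1}^p\Big(\E\big[\Pr(Y=k|X)^r\big]-\Pr(Y=k)^r\Big),
\]
where $\psi(u)=\sum_k|u_k|^r$, multiplied by a smooth cutoff. Here $\omega(t)=O(t^{r\wedge3})$. Suppose that $s>d/4$ and $s\ge d/(2r-2)$, and let $\bar Z_n$ be the sample mean. By Theorem~\ref{upper} and the delta method, $\widehat T_n-\psi(\bar Z_n)$ is asymptotically linear with the nonparametric influence function of $\Sigma_\psi$. The conditional probabilities may vanish, although for $r<2$ the second derivatives of $\psi$ are then unbounded on the range of $m$.

\subsection{An analytical example at the threshold}

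Let $p=1$ and $s>d/4$. Let $\psi$ be compactly supported, smooth away from $0$, zero on $(-\infty,0]$, and equal to $u^r\log^\alpha(1/u)$ for small $u>0$, where $0<r<4$ and $\alpha\in\R$. For $\alpha=0$, $T_\psi$ is a truncated upper partial moment of $m(X)$.

For small $t$ we have $\omega(t)\asymp t^r\log^\alpha(1/t)$. The lower bound follows from $\Delta_t^4\psi(-3t)=\psi(t)$. For the upper bound, $|\Delta_v^4\psi(a)|$ is at most $16\sup_{|u|\le12|v|}|\psi(u)|$ when $|a|\le8|v|$, and at most $v^4\sup_{|u|\ge4|v|}|\psi^{(4)}(u)|$ otherwise. Theorem~\ref{main} then gives the following classification.
\begin{center}
\begin{tabular}{lcc}
\hline
 & Rate $n^{-1/2}$ & Efficient estimator\\
\hline
$r>\gamma$, or $r=\gamma$ and $\alpha<\gamma-1/2$ & yes & yes\\
$r=\gamma$ and $\alpha=\gamma-1/2$ & yes & no\\
$r<\gamma$, or $r=\gamma$ and $\alpha>\gamma-1/2$ & no & no\\
\hline
\end{tabular}
\end{center}
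For one input and a Lipschitz regression function, the middle line is $u^{3/2}\log(1/u)$.

\section{Discussion and conclusions}\label{disc}

Over H\"older classes, the existence of an efficient estimator of $T_\psi$ depends only on $s/d$ and on the modulus of smoothness of $\psi$. The criterion is the same whether the input law is uniform and known or arbitrary and unknown.

The result has three limitations. First, the necessary conditions concern estimators that behave uniformly over a model in which the range of $m$ is unrestricted. A margin condition on the law of $m(X)$, for example, may allow rougher functions $\psi$. Second, A1 is a H\"older condition, so our model does not contain every ellipsoid allowed by \citet{DG}. The results of \citet{HJM} suggest that Sobolev classes lead to a different power of the logarithm. Third, the estimator uses $s$ and $B$, and its constants have not been tuned for small samples.

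\appendix
\section{Proofs of Theorems}

\subsection{Proof of Theorem \ref{tband}}\label{pf1}

All statistics below are linear in $g$, so we assume $\|g\|_\infty\le1$. The partial derivatives of $g$ of order $k$ are then bounded by $\Omega^k$. We condition on $X_i=x_i$ and prove a bound that is uniform in $(x_i)$. Write $m_i=m(x_i)$ and $H_i=H_i(g)$. The index sets below depend only on $(x_i)$ and are chosen among finitely many possibilities, so they can be chosen measurably.

The $\eps_i$ are independent, centred and sub-Gaussian. By \citet[Proposition~2.6.1]{Ver}, applied to each coordinate, every nonzero real vector $w$ satisfies
\begin{equation}\label{subg}
\E\exp\Big(\frac{|\sum_lw_l\eps_l|^2}{C\|w\|_2^2}\Big)\le2 .
\end{equation}
In particular $\|\sum_lw_l\eps_l\|_{L^8}\le C\|w\|_2$, and $\E\exp(y|\sum_lw_l\eps_l|)\le2\exp(Cy^2\|w\|_2^2)$ for $y\ge0$.

Hilbert's curve is a surjection $\Gamma:[0,1]\to[0,1]^d$ with $|\Gamma(u)-\Gamma(u')|^d\le C_d|u-u'|$; see \citet[Chapter~2]{Steele} for this way of ordering points. Number the observations so that $\min\Gamma^{-1}(x_i)$ is nondecreasing. A \emph{block} $G$ is a set of consecutive indices, and $\diam G$ is the diameter of $\{x_l:l\in G\}$. Any family of disjoint blocks satisfies
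\begin{equation}\label{hilbert}
\sum_G(\diam G)^d\le C_d .
\end{equation}

Say that a vector $w$ \emph{reproduces} $i$ if $\sum_lw_l\pi(x_l)=\pi(x_i)$ for every real polynomial $\pi$ of degree less than $s$. Let $q$ be the dimension of this space of polynomials. If $w$ reproduces $i$ and is supported on a block $G\ni i$ of size $k$, then A1, applied with $\pi_{x_i}$, gives
\begin{equation}\label{bias}
\Big|\sum_lw_lm_l-m_i\Big|\le B\sqrt k\,\|w\|_2\,(\diam G)^s .
\end{equation}
For any index set $G$, let $\Pi^G$ be the orthogonal projection of $\R^G$ onto the space of vectors $(\pi(x_l))_{l\in G}$. Its trace is at most $q$. Its $i$th row reproduces $i$ and has squared norm $\Pi^G_{ii}$.

We first build six independent regression estimates on a fixed fraction of the points.

\begin{lemma}\label{split}
There is a constant $A$ with the following property. For integers $k_1,\dots,k_6\in[2A,n/200]$, there are disjoint sets $I,J_1,\dots,J_6\subset\{1,\dots,n\}$ with $\#I\ge n/16$, and matrices $W^{(c)}\in\R^{I\times J_c}$ of operator norm at most $C$, such that for $i\in I$ and $1\le c\le6$,
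\[
\sum_l(W^{(c)}_{il})^2\le\frac C{k_c},\qquad\Big|\sum_lW^{(c)}_{il}m_l-m_i\Big|\le C\Big(\frac{k_c}n\Big)^{s/d}.
\]
\end{lemma}

\begin{proof}
Take $A=200(7q+C_d)$. Colour the indices independently and uniformly with $0,\dots,6$, and let $J_c$ be the class of colour $c$. For each $c\ge1$, cut $\{1,\dots,n\}$ into blocks of size $k_c$, leaving out fewer than $k_c$ indices. For $i$ in such a block $G$, let $h_{ic}$ be the $i$th diagonal entry of $\Pi^{(G\cap J_c)\cup\{i\}}$. It does not depend on the colour of $i$. Averaging over colourings therefore gives
\[
\sum_{i\in G}\E h_{ic}=7\,\E\sum_{i\in G\cap J_c}h_{ic}\le7q .
\]
Say that $i$ fails for $c$ if it is left out, or $(\diam G)^d>Ak_c/n$, or $h_{ic}>A/k_c$. By \eqref{hilbert} and Markov's inequality, the expected number of such $i$ is at most $n/200+(C_d+7q)n/A=n/100$. Let $I$ be the set of indices of colour $0$ that fail for no $c$. Its expected size is at least $n/7-6n/100>n/16$. Fix a colouring with $\#I\ge n/16$.

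For $i\in I$ we have $h_{ic}\le1/2$. Put $W^{(c)}_{il}=\Pi^{(G\cap J_c)\cup\{i\}}_{il}/(1-h_{ic})$ for $l\in G\cap J_c$, and $W^{(c)}_{il}=0$ otherwise. This row reproduces $i$, and its squared norm is $h_{ic}/(1-h_{ic})\le2A/k_c$. The bias bound follows from \eqref{bias}. Finally, $W^{(c)}$ is block diagonal, and each block has squared Frobenius norm at most $2A$.
\end{proof}

We can now treat the low frequencies. Put $\beta=4s/(4s+d)$. Let $\kappa_0=\beta/\lambda\in(2,3)$ if $s>d/4$, and $\kappa_0=13/4$ if $s=d/4$. In both cases $1/2<\kappa_0\lambda<1$, that is, $\gamma<\kappa_0<2\gamma$.

\begin{lemma}\label{low}
For $n$ larger than a constant, there are a set $I$ with $\#I\ge n/16$ and a statistic $S$ such that
\[
\Big\|S-\sum_{i\in I}H_i\Big\|_{L^2}\le Cn\Big[(\Omega n^{-\lambda})^{\kappa_0}+\mathbf 1_{\{s=d/4\}}\Omega^2n^{-1/2}\Big].
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{split} with
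\[
k_1=\lceil n^{2\lambda}\rceil,\qquad k_2=k_3=\lceil2An^{2\beta-1}\rceil,\qquad k_4=k_5=k_6=\lceil n^{1/6}\rceil .
\]
Put $a_i=\sum_lW^{(1)}_{il}Z_l$ and $r_i=m_i-a_i$, so that $\|r_i\|_{L^8}\le Cn^{-\lambda}$. For $c\ge2$ write
\[
U_{ic}=\sum_lW^{(c)}_{il}Z_l-a_i=r_i+b_{ic}+\eta_{ic},\qquad\eta_{ic}=\sum_lW^{(c)}_{il}\eps_l ,
\]
where $b_{ic}$ is deterministic. If the random vectors $(y_i)$ are independent of $(\eps_l)_{l\in J_c}$, the bound on the operator norm gives
\begin{equation}\label{lin}
\Big\|\sum_{i\in I}y_i\cdot\eta_{ic}\Big\|_{L^2}\le C\sqrt n\,\max_i\|y_i\|_{L^2}.
\end{equation}
The same holds with $\eps_i$ in place of $\eta_{ic}$ and $I$ in place of $J_c$.

Let $Q_i$ be the symmetric bilinear form $\frac12\nabla^2g(a_i)$, and define
\[
S_i=g(a_i)+\nabla g(a_i)\cdot(Z_i-a_i)+Q_i(Z_i-a_i,\,U_{i2}+U_{i3})-Q_i(U_{i2},U_{i3}).
\]
Since $Z_i-a_i=r_i+\eps_i$,
\begin{align*}
S_i-H_i={}&\big\{g(a_i)+\nabla g(a_i)\cdot r_i+Q_i(r_i,r_i)-g(m_i)\big\}\\
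&+(\nabla g(a_i)-\nabla g(m_i))\cdot\eps_i+Q_i(\eps_i,U_{i2}+U_{i3})\\
&-Q_i(\eta_{i2},b_{i3}+\eta_{i3})-Q_i(b_{i2},\eta_{i3})-Q_i(b_{i2},b_{i3}).
\end{align*}
For $c=2,3$ we have $|b_{ic}|\le Cn^{-\beta/2}$ and $\|\eta_{ic}\|_{L^2}\le Cn^{1/2-\beta}$. As $\beta-1/2\le\lambda\le\beta/2$, the $L^2$ norms of $r_i$ and $b_{ic}$ are also at most $Cn^{1/2-\beta}$. Bound the last term directly and the four before it by \eqref{lin}. The sum over $I$ of these five terms then has norm at most $C\Omega^2n^{1-\beta}$.

Suppose that $s>d/4$, and take $S=\sum_IS_i$. The term in braces is bounded in absolute value by $C\min\{(\Omega|r_i|)^2,(\Omega|r_i|)^3\}\le C(\Omega|r_i|)^{\kappa_0}$. Also $\Omega^2n^{-\beta}\le(\Omega n^{-\lambda})^{\kappa_0}$. The claim follows.

Suppose that $s=d/4$, so that $\lambda=1/6$ and $\beta=1/2$. Let $K_i$ be the trilinear form $\frac16\nabla^3g(a_i)$, and take $S=\sum_I\{S_i+K_i(U_{i4},U_{i5},U_{i6})\}$. Adding $K_i(r_i,r_i,r_i)$ to the term in braces leaves a remainder bounded by $C\min\{(\Omega|r_i|)^3,(\Omega|r_i|)^4\}\le C(\Omega|r_i|)^{13/4}$. For $c\ge4$ we have $|b_{ic}|\le Cn^{-5/24}$ and $\|\eta_{ic}\|_{L^8}\le Cn^{-1/12}$. Remove $\eta_{i4}$, $\eta_{i5}$ and $\eta_{i6}$ one after the other from $\sum_IK_i(U_{i4},U_{i5},U_{i6})$. By \eqref{lin}, this changes the sum by at most $C\Omega^3n^{1/2-1/6}$ in $L^2$. Removing next the $b_{ic}$ changes it by at most $C\Omega^3n^{1-1/3-5/24}$. Both quantities are at most $Cn\Omega^3n^{-13/24}\le Cn(\Omega n^{-1/6})^{13/4}$.
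\end{proof}

For the high frequencies we compare the product in \eqref{prod} with a translation. Put $\vartheta(x)=\min(x^2,2x)$ for $x\ge0$.

\begin{lemma}\label{oper}
Let $a\in\R^p$, $u_1,\dots,u_N\in\mathbb C^p$ and $U=\sum_lu_l$. Then $|g(a+U)|\le e^{\Omega|\im U|}$ and
\[
\Big|\Big[\prod_l(1+u_l\cdot\nabla)g\Big](a)-g(a+U)\Big|\le e^{\Omega|\im U|}\Big(\exp\Big\{\sum_l\vartheta(\Omega|u_l|)\Big\}-1\Big).
\]
\end{lemma}

\begin{proof}
The $A_l=u_l\cdot\nabla$ are commuting operators on $\cB_\Omega$, with $\|A_l\|\le\Omega|u_l|$. By Taylor's formula, $e^{U\cdot\nabla}$ is the translation by $U$. Real translations are isometries, so $\|e^{U\cdot\nabla}\|\le e^{\Omega|\im U|}$. If $\|A_l\|\le x$, then
\[
\|(1+A_l)e^{-A_l}-1\|\le\sum_{k\ge2}\frac{(k-1)x^k}{k!}=1+(x-1)e^x\le e^{\vartheta(x)}-1 .
\]
The last inequality follows by comparing derivatives, since $xe^x\le2xe^{x^2}$ and $xe^x\le2e^{2x}$. To conclude, write $\prod_l(1+A_l)=e^{U\cdot\nabla}\prod_l(1+A_l)e^{-A_l}$ and use $\|\prod_l(1+E_l)-1\|\le\prod_l(1+\|E_l\|)-1$.
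\end{proof}

We need two properties of $\vartheta$, valid for $x,y\ge0$:
\begin{equation}\label{theta}
\vartheta(x+y)\le2\vartheta(x)+2y^2,\qquad \E\exp\{8\vartheta(y|\eps_l|)\}\le\exp(72B^2y^2).
\end{equation}
For the first, use $(x+y)^2\le2x^2+2y^2$ if $x\le2$, and $2y\le1+y^2$ if $x>2$. For the second, if $8B^2y^2\le1$, Jensen's inequality and A2 give the bound $2^{8B^2y^2}$. Otherwise, $16y|\eps_l|\le|\eps_l|^2/B^2+64B^2y^2$ gives the bound $2e^{64B^2y^2}\le e^{72B^2y^2}$.

\begin{lemma}\label{high}
There are constants $\tau,c_1>0$ with the following property. If $n$ is larger than a constant and $\Omega t_n\le\tau$, there are a set $I$ with $\#I\ge n/8$ and a statistic $S$ such that
\[
\Big\|S-\sum_{i\in I}H_i\Big\|_{L^2}\le Cn^{1-c_1}.
\]
\end{lemma}

\begin{proof}
Write $L=L_n$ and $\delta=\delta_n$. The number $\tau\le1$ is chosen in Step 4, and no constant depends on it before then. Let $N=2^J$ satisfy $L/(2\delta^2)<N\le L/\delta^2$. Then
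\begin{equation}\label{tune}
(N/n)^{s/d}\le\delta,\qquad\Omega\delta\le\tau L,\qquad\Omega^2/N\le2\tau L .
\end{equation}
Since $N\asymp n^{2\lambda}L^{1-2\lambda}$ and $0<2\lambda<1$, we can fix $c_0>0$ such that
\begin{equation}\label{c0}
L(N/n)^{2(s\wedge1)/d}+L/N+(N/n)^{1/2}\le Cn^{-c_0}.
\end{equation}

\emph{Step 1: the set $I$.} Form $\lfloor n/(2N)\rfloor$ disjoint blocks of size $2N$, called groups. The indices in their second halves are called candidates, and there are at least $n/4$ of them. Halve each group repeatedly. For a candidate $i$ and $-1\le j\le J$, let $G_j(i)$ be the resulting block of size $N_j=2^{-j}N$ that contains $i$. For $j\ge0$, let $w^{(j)}$ be the $i$th row of $\Pi^{G_j(i)}$, extended by zero, and put
\[
\Xi_j(i)=N_j\|w^{(j)}\|_2^2+\frac n{N_j}\big(\diam G_{j-1}(i)\big)^d .
\]
The trace bound and \eqref{hilbert} give $\sum_i\Xi_j(i)\le(q+2C_d)n$. Let $I$ be the set of candidates with $\sum_{j=0}^J(1+j)^{-2}\Xi_j(i)\le16(q+2C_d)$. By Markov's inequality, at most $n/8$ candidates are excluded, so $\#I\ge n/8$. For $i\in I$, \eqref{bias} and \eqref{tune} give
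\begin{equation}\label{scales}
\|w^{(j)}\|_2\le C(1+j)\frac{2^{j/2}}{\sqrt N},\qquad\Big|\sum_lw^{(j)}_lm_l-m_i\Big|\le C(1+j)^{1+2s/d}\,2^{-js/d}\,\delta .
\end{equation}
Moreover, the group of $i$ has diameter at most $C(N/n)^{1/d}$.

\emph{Step 2: interpolation between scales.} Fix $i\in I$, and define
\[
w(z)=w^{(0)}+\sum_{j=1}^Jz^j\big(w^{(j)}-w^{(j-1)}\big),\qquad\mu(z)=\sum_lw_l(z)m_l,\qquad F(z)=g(\mu(z)).
\]
The coordinates of $w(z)$ sum to one. Since $G_J(i)=\{i\}$, we have $\mu(1)=m_i$. Let $\rho=2^{s/(2d)}>1$. Summing \eqref{scales} over $j$ yields
\begin{equation}\label{discs}
\|w(z)\|_2\le CN^{-1/2}\quad(|z|\le1/2),\qquad|\mu(z)-m_i|\le C\delta\quad(|z|\le\rho).
\end{equation}
Thus $F$ is entire, $F(1)=g(m_i)$, and $|F(z)|\le e^{C\tau L}$ for $|z|\le\rho$ by Lemma~\ref{oper}.

\emph{Step 3: estimation on the circle $|z|=1/2$.} Let $a$ and $\bar\eps$ be the averages of the $Z_l$ and of the $\eps_l$ over the first half of the group of $i$. Define $\widehat F(z)$ by \eqref{prod}, with $l$ ranging over the second half $G_0(i)$. It is a polynomial in $z$ with real coefficients. For $l\in G_0(i)$, A1 gives
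\[
|m_l-a|\le\Delta:=C(N/n)^{(s\wedge1)/d}+|\bar\eps| .
\]
For any fixed $C'$ and large $n$, \eqref{subg}, Jensen's inequality and \eqref{c0} show that
\begin{equation}\label{pilot}
\E\exp(C'L\Delta^2)\le\exp\big\{CL(N/n)^{2(s\wedge1)/d}+CL/N\big\}\le1+Cn^{-c_0}.
\end{equation}

The statistic $\widehat F(z)$ is affine in each $Z_l$, $l\in G_0(i)$. Its conditional mean given $a$ is therefore obtained by replacing each $Z_l$ with $m_l$. Apply Lemma~\ref{oper} with $u_l=w_l(z)(m_l-a)$, for which $a+U=\mu(z)$. With \eqref{tune}, \eqref{discs} and \eqref{pilot} we obtain
\begin{equation}\label{mean}
|\E\widehat F(z)-F(z)|\le e^{C\tau L}\,\E\big(e^{CL\Delta^2}-1\big)\le Ce^{C\tau L}n^{-c_0}.
\end{equation}

Next apply Lemma~\ref{oper} with $u_l=w_l(z)(Z_l-a)$, and use the first part of \eqref{theta}. This gives $|\widehat F(z)|\le e^{C\tau L}V_1V_2$, where
\[
V_1=\exp\Big\{\Omega\Big|\sum_l\im(w_l(z))\,\eps_l\Big|\Big\},\qquad V_2=e^{CL\Delta^2}\prod_l\exp\big\{2\vartheta(\Omega|w_l(z)||\eps_l|)\big\}.
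\]
Since $\Omega^2\|w(z)\|_2^2\le C\tau L$, \eqref{subg} gives $\E V_1^4\le2e^{C\tau L}$. The factors of $V_2$ are independent, so \eqref{theta} and \eqref{pilot} give $\E V_2^4\le Ce^{C\tau L}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{second}
\|\widehat F(z)\|_{L^2}\le Ce^{C\tau L}.
\end{equation}

\emph{Step 4: extrapolation to $z=1$.} Let $D=\lfloor c_0L/2\rfloor$. For an entire function $f$, put $\Lambda f=\sum_{k=0}^Df^{(k)}(0)/k!$. By Cauchy's formula, $|\Lambda f|$ is at most $2^{D+1}$ times the average of $|f|$ on $|z|=1/2$, and
\[
|\Lambda f-f(1)|\le C\rho^{-D}\max_{|z|=\rho}|f(z)| .
\]
Set $S_i=\Lambda\widehat F$ and $S=\sum_IS_i$. Step 2, \eqref{mean} and \eqref{second} give
\[
|\E S_i-g(m_i)|\le Ce^{C\tau L}\big(\rho^{-D}+2^Dn^{-c_0}\big),\qquad\|S_i\|_{L^2}\le C2^De^{C\tau L}.
\]
The contributions of different groups to $S$ are independent, and each has at most $N$ terms. The standard deviation of $S$ is thus at most $C\sqrt{nN}\,2^De^{C\tau L}$. Using \eqref{c0} and $2^D\le Cn^{c_0/2}$, we get
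\[
\Big\|S-\sum_Ig(m_i)\Big\|_{L^2}\le Cn\,e^{C\tau L}\big(n^{-(c_0\log\rho)/2}+n^{-c_0/2}\big).
\]
For small enough $\tau$ and $c_1$, this is at most $Cn^{1-c_1}$. Finally,
\[
\Big\|\sum_I\nabla g(m_i)\cdot\eps_i\Big\|_{L^2}\le C\Omega\sqrt n\le CLn^{1/2+\lambda},
\]
which is also at most $Cn^{1-c_1}$ if $c_1<1/2-\lambda$.
\end{proof}

We now assemble the estimator. Fix $\kappa\in(\gamma,\kappa_0)$, and put
\[
\mathcal E(n)=n(\Omega t_n)^\kappa+\mathbf 1_{\{s=d/4\}}\Omega^2\sqrt n .
\]
We claim that for every $n\ge1$ there are a set $I$ with $\#I\ge n/16$ and a statistic $S$ with $\|S-\sum_IH_i\|_{L^2}\le C\mathcal E(n)$. Let $n_0$ be a constant from which on Lemmas~\ref{low} and~\ref{high} apply. There are three cases.
\begin{itemize}
\item If $n<n_0$ or $\Omega t_n>\tau$, then $\Omega t_n\ge c$. Take $I=\{1,\dots,n\}$ and $S=0$. As $n^{-1/2}\le Ct_n$, the error is at most $n+C\Omega\sqrt n\le Cn(\Omega t_n)^\kappa$.
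\item If $n\ge n_0$ and $n^{-c_1/\kappa}\le\Omega t_n\le\tau$, use Lemma~\ref{high}.
\item In the remaining case $n\ge n_0$ and $\Omega t_n<n^{-c_1/\kappa}$. Use Lemma~\ref{low}, together with
\[
(\Omega n^{-\lambda})^{\kappa_0}\le(\Omega t_n)^\kappa\,L_n^{\kappa_0}\,n^{-c_1(\kappa_0-\kappa)/\kappa}\le C(\Omega t_n)^\kappa .
\]
\end{itemize}
Apply the claim, remove $I$, and start again with the remaining observations until none is left. The remaining sets depend only on the inputs, so the claim applies in every round. Let $\hat\theta_n(g,\Omega)$ be the sum of the statistics obtained, divided by $n$.

After $r$ rounds there remain $n_r\le(15/16)^rn$ observations. Since $\kappa\lambda<1$ and $L_n/L_{n_r}\le1+\log(n/n_r)$, we have $\mathcal E(n_r)\le C(n_r/n)^{c}\mathcal E(n)$. Minkowski's inequality now gives
\[
\|\hat\theta_n(g,\Omega)-\bar H_n(g)\|_{L^2}\le\frac Cn\sum_r\mathcal E(n_r)\le\frac{C\,\mathcal E(n)}n .
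\]
Integrating the square of this bound over the inputs proves the theorem.\qed

\subsection{Proof of Theorem \ref{upper}}

Write $J=J_n$ and $M=M_n(\psi)$, so that $t_n\le2^{-J}<2t_n$. We have $\|g_0\|_\infty\le C\|\psi\|_\infty$ and $\|g_j\|_\infty\le C\omega(2^{-j})$ for $j\ge1$. Hence $\|g_j\|_\infty\le CM\omega_*(2^{-j})$ for $0\le j\le J$. By Theorem~\ref{tband},
\begin{equation}\label{sum}
\|\widehat T_n-\bar H_n(\psi_J)\|_{L^2}\le C\sum_{j=0}^J\|g_j\|_\infty\Big[(2^jt_n)^\kappa+\mathbf 1_{\{s=d/4\}}4^jn^{-1/2}\Big].
\end{equation}
By \eqref{scale}, for $j\le J$,
\begin{equation}\label{geom}
\omega_*(2^{-j})(2^jt_n)^\kappa\le(2^jt_n)^{\kappa-\gamma}\,\omega_*(t_n)\le C2^{-(J-j)(\kappa-\gamma)}n^{-1/2}.
\end{equation}

(i) If $s=d/4$, then $\gamma=3$ and $\sum_j4^j\omega_*(2^{-j})<\infty$. So for every $s\ge d/4$ the right side of \eqref{sum} is at most $CMn^{-1/2}$. Since $\gamma>1$, Bernstein's inequality gives
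\[
\|\psi_J\|_\infty+\|\nabla\psi_J\|_\infty\le CM\sum_j2^j\omega_*(2^{-j})\le CM .
\]
Therefore $\|\bar H_n(\psi_J)-T_{\psi_J}(P)\|_{L^2}\le CMn^{-1/2}$. Finally, $|T_{\psi_J}(P)-T_\psi(P)|\le C\omega(2^{-J})\le CMn^{-1/2}$.

(ii) Now $\|g_j\|_\infty/\omega_*(2^{-j})\to0$. By \eqref{geom}, the right side of \eqref{sum} is $o(n^{-1/2})$. The series $\sum_jg_j$ converges uniformly to $\psi$, and $\sum_j\|\nabla g_j\|_\infty<\infty$. Thus $\psi$ has a bounded continuous gradient and $\|\nabla(\psi-\psi_J)\|_\infty\to0$. It follows that
\[
\|\bar H_n(\psi)-\bar H_n(\psi_J)\|_{L^2}\le C\omega(2^{-J})+Cn^{-1/2}\|\nabla(\psi-\psi_J)\|_\infty=o(n^{-1/2}).
\]
All these bounds are uniform on $\cP$, which proves \eqref{eff}.\qed

\subsection{Proof of Theorem \ref{lower}}

It is enough to treat $\cP_0$. Let $a,v\in\R^p$ with $|v|=1$, and let $f:[0,1]^d\to[-1,1]$. Denote by $P_f$ the law under which $X$ is uniform, $Z=a+\xi v$, $\xi\in\{-1,1\}$ and $\E(\xi|X)=f(X)$. Then $m=a+fv$, and A2 holds because $|\eps|\le2$ and $B\ge3$.

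If $1/h$ is an integer, cut $[0,1]^d$ into $h^{-d}$ cells $y_k+[0,h]^d$. We use functions
\begin{equation}\label{bumps}
f_\theta(x)=\sum_k\theta_k\,\phi\Big(\frac{x-y_k}h\Big),
\end{equation}
where $\phi$ is smooth on $\R^d$, supported in $[0,1]^d$, and bounded by one. If all $|\theta_k|\le ch^s$, the derivatives of $f_\theta$ of order $j$ are at most $C_jc\,h^{s-j}$. So $P_{f_\theta}\in\cP_0$ as soon as $c$ is small enough in terms of bounds on the derivatives of $\phi$.

Let $\widetilde T_n$ be arbitrary estimators, and put
\[
b_n=\sup_{P\in\cP_0}|\E\widetilde T_n-T_\psi(P)|+n^{-2}\sup_{P\in\cP_0}\|\widetilde T_n\|_{L^2}.
\]
The next lemma uses moment matching, as in \citet{LNS} and \citet{CL}. It bounds the bias, so no concentration of $T_\psi$ under the priors is needed. The shape of the bump is adapted to $\psi$.

\begin{lemma}\label{match}
Let $D_n=\lceil13L_n\rceil$. There is a constant $c_*\in(0,1]$ such that, for all $n\ge1$ and all $a,v$ as above, the function $u\mapsto\psi(a+uv)$ is within $Cb_n$ of a polynomial of degree at most $D_n$, uniformly on $I_n=[-c_*\delta_n,c_*\delta_n]$.
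\end{lemma}

\begin{proof}
Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1/3,\infty)$. For $\ell\in[0,1/3]$ define
\[
\phi_\ell(x)=\prod_{j=1}^d\chi(x_j)\,\chi(2/3+\ell-x_j).
\]
The derivatives of $\phi_\ell$ are bounded uniformly in $\ell$. Take $1/h=\lceil(n/L_n)^{1/(2s+d)}\rceil$, so that
\[
\delta_n\le2^sh^s,\qquad h^{-d}\le2^dn,\qquad nh^d\delta_n^2\le L_n .
\]
Fix $c_*$ so small that $P_{f_\theta}\in\cP_0$ whenever $\phi=\phi_\ell$ and all $\theta_k\in I_n$.

Let $E$ be the error of best approximation of $u\mapsto\psi(a+uv)$ on $I_n$ by polynomials of degree at most $D_n$. We may assume $E>0$. By the Hahn--Banach and Riesz theorems, there are probability measures $\nu_\pm$ on $I_n$ with the same moments up to order $D_n$ such that the function
\[
\Phi(y)=\int\psi(a+yuv)\,(\nu_+-\nu_-)(du)
\]
satisfies $\Phi(1)=2E$. Note that $\Phi(0)=0$.

Each factor of $\phi_\ell$ equals $1$ on an interval of length $\ell$, has two ramps whose shape does not depend on $\ell$, and vanishes elsewhere. Hence $\int\Phi(\phi_\ell(x))\,dx$ is a polynomial in $\ell$ of degree at most $d$, in which the coefficient of $\ell^d$ is $\Phi(1)$. By equivalence of norms on such polynomials, we can fix $\ell\in[0,1/3]$ with
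\[
\Big|\int\Phi(\phi_\ell(x))\,dx\Big|\ge cE .
\]
Draw the $\theta_k$ independently from $\nu_+$, or from $\nu_-$, and let $Q_+$ and $Q_-$ be the resulting laws of the sample. The difference between the two prior means of $T_\psi$ is exactly the last integral. Therefore
\begin{equation}\label{gap}
cE\le2b_n+|\E_{Q_+}\widetilde T_n-\E_{Q_-}\widetilde T_n| .
\end{equation}

Given the inputs, $Q_+$ and $Q_-$ are products over the cells. Consider a cell containing $N$ inputs, and let $\phi_1,\dots,\phi_N\in[0,1]$ be the values of its bump at these inputs. With respect to uniform signs, the signs in this cell have density $\int\prod_{i\le N}(1+u\phi_i\xi_i)\,\nu_\pm(du)$. In the difference of the two densities, the monomials in $(\xi_i)$ of degree at most $D_n$ cancel. Distinct monomials are orthonormal, so the difference has squared $L^2$ norm at most $4\sum_{j>D_n}\binom Nj\delta_n^{2j}$. Moreover $\E\binom Nj\le(nh^d)^j/j!$. Summing over the cells and using Jensen's inequality,
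\[
\int|dQ_+-dQ_-|\le2h^{-d}\Big(\sum_{j>D_n}\frac{L_n^j}{j!}\Big)^{1/2}\le2h^{-d}e^{(eL_n-D_n)/2}\le Cn^{-4}.
\]
By the Cauchy--Schwarz inequality, the last term of \eqref{gap} is at most $Cn^{-2}\sup_{\cP_0}\|\widetilde T_n\|_{L^2}\le Cb_n$.
\end{proof}

We pass from these local approximations to the modulus of smoothness by the telescoping argument of Bernstein's inverse theorem \citep[Chapter~7]{DL}.

\begin{lemma}\label{inverse}
If $s\ge d/4$ and $n$ is a power of two, then
\[
\sqrt n\,\omega(t_n)\le C\Big(n^{-1/6}\|\psi\|_\infty+\sum_{k\in\{1,2,4,\dots,n\}}(k/n)^{1/6}\sqrt k\,b_k\Big).
\]
\end{lemma}

\begin{proof}
Fix $a$ and $v$, and let $p_k$ be the best approximation of $u\mapsto\psi(a+uv)$ on $I_k$ of degree at most $D_k$. The intervals $I_k$ decrease. Hence $|p_1|\le2\|\psi\|_\infty$ on $I_1$, and $|p_k-p_{k/2}|\le C(b_k+b_{k/2})$ on $I_k$ by Lemma~\ref{match}.

Bernstein's inequality for algebraic polynomials \citep[Chapter~4]{DL}, applied four times, shows the following. If $p$ has degree at most $D$, then $|p^{(4)}|\le C(D/y)^4\sup_{[-y,y]}|p|$ on $[-y/2,y/2]$. We have $D_k/\delta_k\le14/t_k$ and $t_k\ge t_{k/2}/2$. Summing over $k\in\{1,2,4,\dots,n\}$, we obtain on the middle half of $I_n$
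\[
|p_n^{(4)}|\le C\Big(\|\psi\|_\infty+\sum_kb_kt_k^{-4}\Big).
\]
For $0<u\le c_*t_n/8$, the interval $[0,4u]$ lies in this middle half, so
\[
|\Delta^4_{uv}\psi(a)|\le Cb_n+u^4\sup_{[0,4u]}|p_n^{(4)}|\le Ct_n^4\Big(\|\psi\|_\infty+\sum_kb_kt_k^{-4}\Big).
\]
Take the supremum over $a,v,u$, and use $\omega(t_n)\le C\omega(c_*t_n/8)$. Since $\lambda\ge1/6$, we have $(t_n/t_k)^4\le(k/n)^{4\lambda}\le(k/n)^{2/3}$, and the lemma follows.
\end{proof}

For $t\in(0,1]$, let $k(t)$ be the largest power of two with $t_{k(t)}\ge t$. By \eqref{scale},
\begin{equation}\label{interp}
\omega(t)/\omega_*(t)\le C\sqrt{k(t)}\;\omega(t_{k(t)}).
\end{equation}

(i) We may assume $\psi\ne0$. Choose $\widetilde T_k$ with values in $[-\|\psi\|_\infty,\|\psi\|_\infty]$ and maximal risk at most $R_k(\psi)+k^{-2}\|\psi\|_\infty$. Then $b_k\le R_k(\psi)+2k^{-2}\|\psi\|_\infty$. Since $k(t)\le n$ for $t\ge t_n$, the claim follows from Lemma~\ref{inverse} and \eqref{interp}.

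(ii) The hypothesis gives $\sqrt k\,b_k\to0$. The bound of Lemma~\ref{inverse} then tends to zero, and \eqref{interp} concludes.

(iii) In this part, constants may depend on $\psi$. We first reduce to a smooth $\psi$. The model $\cP_0$ is invariant under translations of $Z$. For a Gaussian density $G$ on $\R^p$, the statistic
\[
\int\widetilde T_n\big((X_i,Z_i-y)_{i\le n}\big)\,G(y)\,dy
\]
estimates $T_{\psi*G}$. By Minkowski's inequality, it inherits from $\widetilde T_n$ both the rate $n^{-1/2}$ and property \eqref{eff}. If $G$ is narrow enough, $\psi*G$ is nonconstant. Being bounded, it is then not affine. After a change of sign if necessary, we may thus assume that $\psi$ is smooth and that $v^\top\nabla^2\psi(a)v>0$ for some $a$ and some $v$ with $|v|=1$.

The rest is the classical argument with random signs \citep{BM,Robins09}. In \eqref{bumps}, take $\phi\ne0$ with $\int\phi=0$, $1/h=\lceil n^{2/(4s+d)}\rceil$, and $\theta_k=\pm ch^s$ with independent uniform signs. Since $\int f_\theta=0$, Taylor's formula gives, for large $n$ and all signs,
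\[
T_\psi(P_{f_\theta})-\psi(a)\ge ch^{2s}\ge cn^{-4s/(4s+d)}.
\]
Let $Q$ be the law of the sample under this prior, and let $P_0$ correspond to $f=0$. If $\theta'$ is an independent copy of $\theta$, then
\[
\E_{P_0}\Big(\frac{dQ}{dP_0^{\otimes n}}\Big)^2=\E\Big(1+\int f_\theta f_{\theta'}\Big)^n\le\E\exp\Big(n\int f_\theta f_{\theta'}\Big)\le\exp(Cn^2h^{4s+d})\le C .
\]
Consider the statistic $V=\widetilde T_n-\psi(a)-\nabla\psi(a)\cdot(\bar Z_n-a)$. Under $P_0$ it equals $\widetilde T_n-\bar H_n(\psi)$. Under $Q$ its mean is $\E_Q\widetilde T_n-\psi(a)$. The Cauchy--Schwarz inequality gives $|\E_QV|\le C\|V\|_{L^2(P_0)}$, and therefore
\[
cn^{-4s/(4s+d)}\le\sup_{P\in\cP_0}|\E\widetilde T_n-T_\psi(P)|+C\|\widetilde T_n-\bar H_n(\psi)\|_{L^2(P_0)} .
\]
If $\widetilde T_n$ has maximal risk $O(n^{-1/2})$, the right side is $O(n^{-1/2})$, which forces $s\ge d/4$. If $\widetilde T_n$ is efficient, the right side is $o(n^{-1/2})$, which forces $s>d/4$.\qed

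\end{document}
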